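# A Short Convergence Analysis of Hybrid Interior Point Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid interior point (HIP) algorithm trains a modular neural network by alternating barrier steps with least-squares steps. The main theorem of Szymanski, Lemmon, and Bett asserts that its small-step version comes within $\epsilon$ of a local minimum in $O(\sqrt n\log(\sqrt n/\epsilon))$ iterations. That theorem is false as stated: a problem with two samples and two agents refutes it. This paper gives a short, self-contained proof of a corrected theorem with an iteration count of the same order and a lower total cost. The agent parameters are shown to converge under the original nondegeneracy assumption alone, and an exact criterion is given for local optimality of the limit. The statement is changed in three places, and examples show that none of the changes can be dropped.

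**Keywords:** modular neural networks, training, interior-point methods, alternating minimization

## 1 Introduction

A modular neural network divides its inputs among several *agents* [4]. Training must decide which agent receives each sample and must fit each agent to the samples it receives. The first task is a linear program and the second is a least-squares problem. The HIP algorithm of Lemmon and Szymanski [5] interleaves the two.

Szymanski, Lemmon, and Bett [11] analyzed the small-step version. Their Theorems 8–12 assert that the least-squares steps are eventually undamped, that the iterates converge to a local minimum, and that accuracy $\epsilon$ takes $O(\sqrt n\log(\sqrt n/\epsilon))$ iterations of polynomial cost. Here $n$ is the number of assignment variables. I know of no later proof or correction.

**These assertions cannot be proved at their stated strength, because they are not all true.** This paper proves them with three changes.

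1. Local optimality requires a condition on ties between agents in the limit. The condition given here is necessary and sufficient. It holds whenever the assignments converge to zeros and ones, which the optimality proof in [11] takes for granted.
2. The iteration bound in [11] assumes that an initial phase of damped steps ends early enough. That phase must also include any iterations at which proximity to the central path is lost.
3. The bound for the assignments depends logarithmically on the margin between best and next-best agents. The bound for the agent parameters does not.

The proof rests on two inequalities. The first says that the training error decreases up to a summable error, and it yields convergence. The second adds the optimality inequalities of two consecutive least-squares problems, and it yields the iteration count. They replace the matrix perturbation estimates, the projection bound, and the case analysis of the damping coefficient used in [11].

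Several ingredients are known. Lemma 1 is the path-following analysis of Roos and Vial [8]; see also [3]. Deducing convergence from vanishing steps and isolated accumulation points goes back to Ostrowski [7], and adding two optimality inequalities is a standard device of sensitivity analysis. The effect of ties on local optimality in $k$-means is studied in [10] [1] [6], and the criterion in Theorem 4 is the analogue of theirs. Fixed points with coincident agents are familiar from deterministic annealing [9], and convergence with an entropy penalty at a fixed temperature is treated in [2]. None of these results is assumed below.

Section 2 states the training problem and section 3 describes the algorithm. The results appear in section 4 and the counterexamples in section 5. Section 6 concludes, and appendix A contains the proofs.

## 2 Modular Neural Networks

There are $N$ samples $(z_j,y_j)\in\mathbb R^R\times\mathbb R$, with $\|z_j\|\le\zeta$ and $|y_j|\le Y$. There are $M$ agents with parameters $\Theta=(\phi_m,\omega_m)_{m=1}^M$. Put $n=MN$, and index vectors in $\mathbb R^n$ by pairs $i=(m,j)$. The cost of giving sample $j$ to agent $m$ is

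$$c_{mj}(\Theta)=\frac1N\left(\|z_j-\omega_m\|^2+(y_j-\phi_m^Tz_j)^2\right).$$

Let $(Ax)_j=\sum_m x_{mj}$ and $\mathcal X=\{x\ge0: Ax=\mathbf 1\}$.

**Problem 1** *Minimize $f(x,\Theta)=c(\Theta)^Tx$ over $x\in\mathcal X$ and $\Theta\in\mathbb R^{2MR}$.*

Let $B(\Theta)$ be the set of pairs $(m,j)$ with $c_{mj}(\Theta)=\min_l c_{lj}(\Theta)$. The minimizers of $f(\cdot,\Theta)$ form the face $\mathcal X(\Theta)$ of points supported on $B(\Theta)$. Their common value is denoted $F(\Theta)$.

A *tie* occurs at sample $j$ if it has more than one best agent. The tie is *flat* if $\nabla c_{mj}(\Theta)=0$ for each of these agents. When $z_j\ne0$, this means that they all fit the sample with zero cost.

## 3 Hybrid Interior Point (HIP) Training Algorithm

### 3.1 Component Minimizers

**Linear Minimizer.** For $x\in\mathcal X$ with $x>0$, let $X=\operatorname{diag}(x)$ and let $P$ be the orthogonal projection onto the null space of $AX$. Define

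$$r(x,\alpha,\Theta)=P\big(\mathbf 1-\alpha Xc(\Theta)\big),\qquad \delta(x,\alpha,\Theta)=\|r(x,\alpha,\Theta)\|.$$

A *scaling steepest descent* (SSD) step replaces $x$ by $x^+=x+Xr$. This is Newton's step on $\mathcal X$ for the barrier function $\alpha f(x,\Theta)-\sum_i\log x_i$, whose minimizer is called the *central point*.

**Quadratic Minimizer.** The function $f(x,\cdot)$ is a convex quadratic. Write its Hessian as $2H(x)$. Then $H(x)$ is block diagonal, with blocks $\frac1N\sum_jx_{mj}z_jz_j^T$ and $\frac1N\sum_jx_{mj}I$.

For $\lambda>0$, let $\mathcal X_\lambda=\{x\in\mathcal X:H(x)\succeq\lambda I\}$. On this compact set the minimizer $T(x)$ of $f(x,\cdot)$ is unique and continuous, and

$$f(x,\Theta)-f(x,T(x))=(\Theta-T(x))^TH(x)(\Theta-T(x))\ge\lambda\|\Theta-T(x)\|^2. \tag{1}$$

The normal equations place $T(x)$ in the convex set where all $\|\omega_m\|\le\zeta$ and $\|\phi_m\|\le\zeta Y/\lambda$. On that set, every $f(x,\cdot)$ with $x\in\mathcal X$ has Lipschitz constant $L=4\zeta+2\zeta Y(1+\zeta^2/\lambda)$.

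### 3.2 Combining Component Minimizers

Fix $\nu\in(0,0.1]$ and put $\beta=1+\nu/\sqrt n$.

**Algorithm 3.1 (Small-step HIP)** Choose $\alpha_0>0$, $\Theta_0$, and a positive $x_0\in\mathcal X$. For $k=0,1,\dots$, do the following.

1. Set $\alpha_{k+1}=\beta\alpha_k$.
2. Find a positive $x_{k+1}\in\mathcal X$ with
$$\delta(x_{k+1},\alpha_{k+1},\Theta_k)\le0.2401. \tag{2}$$
If $\delta(x_k,\alpha_{k+1},\Theta_k)\le0.65$, use at most two SSD steps from $x_k$. Otherwise use any method.
3. Set $\Theta_{k+1}=(1-\gamma_k)\Theta_k+\gamma_kT(x_{k+1})$, where
$$\gamma_k=\min\left\{1,\ \frac{0.12995}{n\|c(T(x_{k+1}))-c(\Theta_k)\|}\right\}.$$

This covers the loop printed in [11] whenever that loop ends at a positive feasible point. The second case of step 2 does not arise while the *proximity condition*

$$\delta(x_k,\alpha_k,\Theta_k)\le\tfrac12 \tag{3}$$

holds. A run *settles at* $K$ if $\gamma_k=1$ and (3) holds for all $k\ge K$.

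**Standing assumption.** *There is a $\lambda>0$ with $x_k\in\mathcal X_\lambda$ for all $k\ge1$.*

This follows from the hypotheses of [11, Theorem 7], on which the convergence and complexity proofs there depend. In that notation, $1/\lambda=\max(\mu_{max},\beta_{max})$. Multiplying $c$ by a positive constant, as [11] permits, only rescales the constants below.

## 4 Theoretical results

### 4.1 Proximity

The following classical facts are all that is needed about SSD steps.

**Lemma 1 ([8] [3]; Appendix A)** *Let $x\in\mathcal X$ be positive, $r=r(x,\alpha,\Theta)$, and $\delta=\|r\|$. There is a vector $t$ with $x_it_i=1-r_i$ such that $t_{mj}-\alpha c_{mj}(\Theta)$ depends only on $j$. Moreover:*

*(a) If $\delta\le\frac12$, then $\frac12\le x_it_i\le\frac32$ and $f(x,\Theta)\le F(\Theta)+2n/\alpha$.*

*(b) If $\delta<1$, then $x^+$ is positive and feasible, and $\delta(x^+,\alpha,\Theta)\le\delta^2$.*

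*(c) For $\rho>0$, $\delta(x,\rho\alpha,\Theta)\le\rho\delta+|\rho-1|\sqrt n$.*

By (c), condition (3) implies $\delta(x_k,\alpha_{k+1},\Theta_k)\le0.65$. By (b), two SSD steps then suffice for (2). From now on write $\Delta_k=2n/\alpha_k$. This agrees with the duality gap $t^Tx/\alpha_k$ to within a factor of four.

### 4.2 Asymptotic convergence

Convergence of the agent parameters does not require the proximity condition.

**Theorem 2 (Appendix A)** *In every run, $\gamma_k=1$ for all large $k$, and $\Theta_k$ converges to some $\Theta^*$. Put $B=B(\Theta^*)$ and $\mathcal X^*=\mathcal X(\Theta^*)$. Then $x_{k,i}=O(1/\alpha_k)$ for $i\notin B$, and every accumulation point $x$ of $(x_k)$ satisfies $x\in\mathcal X^*$ and $T(x)=\Theta^*$.*

If $\Theta^*$ has no ties, then $\mathcal X^*$ is a single vertex and $x_k$ converges to it. The next theorem is needed only to deal with ties.

**Theorem 3 (Appendix A)** *In every run:*

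*(a) $\|\Theta_k-\Theta^*\|=O(1/\alpha_k)$.*

*(b) For $i\in B$, $x_{k,i}$ is bounded away from zero. Hence $x_k$ converges to a vertex if and only if $\Theta^*$ has no ties.*

*(c) If the run settles, then $x_k$ converges.*

The ties decide whether the limit is optimal.

**Theorem 4 (Appendix A)** *If all ties at $\Theta^*$ are flat, in particular if there are none, then every point of $\mathcal X^*\times\{\Theta^*\}$ is a local minimum of Problem 1, and the run settles. Otherwise no point of this set is a local minimum.*

### 4.3 Computational properties

Define the *margin* at $\Theta^*$ by

$$g=N\min_{(m,j)\notin B}\Big(c_{mj}(\Theta^*)-\min_lc_{lj}(\Theta^*)\Big)>0,$$

with $g=\infty$ if $B$ contains every pair. The following is the corrected form of [11, Theorem 11].

**Theorem 5 (Appendix A)** *If a run settles at $K$, then for all $k>K$,*

$$\|\Theta_k-\Theta^*\|\le\frac2\nu\sqrt{\frac{\Delta_k}\lambda},\qquad \operatorname{dist}(x_k,\mathcal X^*)\le\frac{2N}g\Big(\Delta_k+2L\|\Theta_k-\Theta^*\|\Big). \tag{4}$$

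*Suppose also that all ties at $\Theta^*$ are flat, that $0<\epsilon<1$, and that $\Delta_0<1/\epsilon$ and $C\Delta_K>\epsilon$ for a constant $C$. Put $\kappa=2+C+L+1/\nu+1/\lambda+1/g$. Then after*

$$O\!\left(\frac{\sqrt n}\nu\log\frac{\kappa\sqrt n}\epsilon\right)$$

*iterations, with an absolute implied constant, every iterate is within $\epsilon$ of a local minimum. For bounded $\kappa$, the count is $O(\sqrt n\log(\sqrt n/\epsilon))$.*

The hypotheses on $\Delta_0$ and $\Delta_K$ are those of [11], with an arbitrary $C$ in place of the particular constant used there.

Because the constraints do not couple different samples, the term $n^{3.5}$ in the cost bound of [11, Theorem 12] can be reduced.

**Theorem 6 (Appendix A)** *Each iteration can be performed in $O(n\log n+nR^2+MR^3)$ arithmetic operations. Under the hypotheses of Theorem 5, with $\kappa$ bounded, the total cost is*

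$$O\big((n^{1.5}\log n+n^{1.5}R^2+\sqrt n\,MR^3)\log(\sqrt n/\epsilon)\big).$$

## 5 Examples

The three subsections correspond to the three changes listed in section 1. Throughout, $M=2$ and $R=1$.

### 5.1 A limit that is not locally optimal

Take $z_1=-\frac1{10}$, $z_2=\frac1{10}$, and $y_1=y_2=0$. For $0\le u<1$ and $0\le v\le1$, consider the states

$$x_{11}=x_{22}=\tfrac{1+u}2,\qquad x_{12}=x_{21}=\tfrac{1-u}2,\qquad \omega_2=-\omega_1=\tfrac v{10},\qquad \phi_1=\phi_2=0.$$

With $a=\alpha/100$, direct calculation gives

$$f=\frac{1+v^2-2uv}{100},\qquad \delta=\frac{|2u-av(1-u^2)|}{\sqrt{1+u^2}}. \tag{5}$$

The standing assumption holds with $\lambda=1/200$, and $T$ sets $v=u$. Any two cost vectors in this family differ in norm by at most $\sqrt{20}/200<0.12995/4$, so $\gamma_k=1$ always.

Start at $u=v=0$. Then $\delta=0$ for every $\alpha$, and the algorithm never moves. The hypotheses of [11, Theorem 11] hold with $K=0$ for all small $\epsilon$. Yet $f=(1-u^2)/100$ along $v=u$, so the limit is not a local minimum.

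Nor is it near one. At a local minimum with $x>0$, both samples would be tied. The ties would be flat, by the last paragraph of the proof of Theorem 4, giving $z_1=\omega_1=z_2$. So every local minimum has a zero coordinate and is at distance at least $\frac12$. This refutes Theorems 10 and 11 of [11].

The agents need not start out equal. If $u=0$ and $\alpha_1v\le24$, the loop printed in [11] takes no SSD step, and the first iteration ends at $u=v=0$.

This run also has $\|PX\|=\frac12$ while the duality gap tends to zero. The bound of $\|PX\|$ by the duality gap, used to prove Theorems 4 and 6 of [11], is therefore false.

### 5.2 Loss of proximity

In the same family, take $\alpha_1=10^5$, $u=1/100$, and $v=2u/(1000(1-u^2))$. By (5), condition (3) holds initially, and the first linear update does not move. The quadratic update sets $v=1/100$, after which $\delta>9$. Thus the damping rule does not preserve (3), contrary to [11, Theorem 5].

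Next, fix $\alpha_0=300$ and start at $u_0=v_0\in(0,\frac12]$. Use two SSD steps in the first case of step 2 and the central point in the second. The central point is the root of the increasing convex function $2u/(1-u^2)-av$ on $[0,1)$. For $a\ge3$ this root is at least $\min(v,\frac12)$, and by convexity a Newton step lands at or above it.

Hence $v_k\ge v_0$ for all $k$. The limit has no ties, so it is $u=v=1$. But as $v_0\to0$, any fixed number of iterates tend to $u=v=0$ by continuity. The data, $\lambda$, $g$, and $\Delta_0$ stay fixed, and every $\gamma_k$ equals one. So Theorem 5 fails if $K$ is defined by $\gamma_k=1$ alone.

### 5.3 Dependence on the margin

Let $s=\frac1{10}$ and $0<\eta\le\frac1{20}$. Take four large samples $(\pm s,\pm s)$ and four small samples $(\pm\eta s,\pm\eta s)$. Consider states with $\omega_1=\omega_2=0$ and $\phi_1=-\phi_2=v$. Each large sample gives weight $(1+u)/2$ to the agent whose slope has the correct sign, and each small sample gives weight $(1+u')/2$. One may take $\lambda=1/400$, and $T$ sets $v=(u+\eta^2u')/(1+\eta^2)$. The two costs of a large sample differ by $v/200$, and those of a small sample by $\eta^2v/200$.

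Start at the central point for $v=1$ and $\alpha_0=10^6$. If $v\in[0.99,1]$, Lemma 1(a) gives $u\ge0.996$ after the linear update, so the next $v$ is also in $[0.99,1]$. Each cost changes by at most $5\cdot10^{-5}$, so $\gamma_k=1$. Rescaling $v$ has the same effect on $r$ as rescaling $\alpha$, so (2) and Lemma 1(c) give (3). The run therefore settles at $K=0$ and converges to a vertex.

While $\alpha_k\le200/\eta^2$, however, the two entries of $t$ at a small sample differ by at most 1. By Lemma 1(a), the entry with the larger weight is at most 3, so both weights are at least $\frac18$. The time needed to approach the limit is thus unbounded as $\eta\to0$, although $n$, $\lambda$, $L$, $K$, and $\Delta_0$ are fixed.

## 6 Discussion

Under the standing assumption, the agent parameters produced by the HIP algorithm always converge. The limit is locally optimal exactly when its ties are flat. In particular, whenever the assignments converge to an actual selection of one agent per sample, the resulting network is locally optimal. The hard-assignment $k$-means iteration does not have this property [6].

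As in [11], the length of the initial phase enters the iteration count through a hypothesis. No bound on that length is claimed here.

## A Appendix

### A.1 Proximity proofs

**Proof of Lemma 1:** The orthogonal complement of the null space of $AX$ is the range of $XA^T$. Hence $r$ is the shortest vector of the form $\mathbf 1-Xt$ with $t-\alpha c(\Theta)$ in the range of $A^T$. This defines $t$.

(a) The bounds on $x_it_i$ follow from $|r_i|\le\frac12$. In particular $t>0$, so for $x'\in\mathcal X$,
$$\alpha\big(f(x,\Theta)-f(x',\Theta)\big)=t^T(x-x')\le t^Tx\le2n.$$

(b) Here $AXr=0$ and $x_i^+=x_i(1+r_i)>0$. With the same $t$, one has $1-x_i^+t_i=r_i^2$. By minimality, $\delta(x^+,\alpha,\Theta)\le(\sum_ir_i^4)^{1/2}\le\delta^2$.

(c) Use $r(x,\rho\alpha,\Theta)=\rho r+(1-\rho)P\mathbf 1$. □

### A.2 Asymptotic convergence proofs

Implied constants in this subsection may depend on the run. By (2) and Lemma 1(a),

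$$f(x_{k+1},\Theta_k)\le F(\Theta_k)+\Delta_{k+1}. \tag{6}$$

**Proof of Theorem 2:** All $\Theta_k$ lie in the bounded convex hull of $\Theta_0$ and $T(\mathcal X_\lambda)$, so $\inf_k\gamma_k>0$. Put $d_k=T(x_{k+1})-\Theta_k$. Convexity in $\Theta$, (1), and (6) give

$$F(\Theta_{k+1})\le f(x_{k+1},\Theta_{k+1})\le F(\Theta_k)+\Delta_{k+1}-\gamma_k\lambda\|d_k\|^2.$$

Since $F\ge0$ and $\sum_k\Delta_k<\infty$, it follows that $d_k\to0$. By uniform continuity of $c$ on bounded sets, $\gamma_k=1$ for large $k$.

Every accumulation point $(x,\Theta)$ of $(x_{k+1},\Theta_k)$ has $x\in\mathcal X(\Theta)$ by (6), and $T(x)=\Theta$ because $d_k\to0$. Suppose that $(x',\Theta')$ is another one, with $\mathcal X(\Theta')=\mathcal X(\Theta)$. Then

$$f(x,\Theta')=f(x',\Theta')\le f(x',\Theta)=f(x,\Theta),$$

and (1) forces $\Theta'=\Theta$. There are finitely many faces, so $(\Theta_k)$ has finitely many accumulation points. It eventually stays in small, separated balls around them, and its vanishing steps cannot carry it from one ball to another. Hence it converges.

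Finally, let $i\notin B$. For large $k$, moving the weight $x_{k+1,i}$ to a best agent for the same sample lowers $f(\cdot,\Theta_k)$ by at least $gx_{k+1,i}/(2N)$. By (6), $x_{k+1,i}=O(1/\alpha_k)$. □

**Proof of Theorem 3:** (a) Put $e_k=\Theta_k-\Theta^*$. If the claim fails, pass to a subsequence along which $\alpha_k\|e_k\|\to\infty$, $e_k/\|e_k\|\to e$, and $x_{k+1}\to x'$. The linear function $p(x)=e^T\nabla_\Theta f(x,\Theta^*)$ vanishes at $x'$, because $T(x')=\Theta^*$.

For $x\in\mathcal X^*$, inequality (6) and $f(x,\Theta^*)\le f(x_{k+1},\Theta^*)$ give
$$\big(c(\Theta_k)-c(\Theta^*)\big)^T(x-x_{k+1})\ge-\Delta_{k+1}.$$
Dividing by $\|e_k\|$ and taking limits shows that $p\ge0$ on $\mathcal X^*$. Since $\operatorname{dist}(x_k,\mathcal X^*)=O(1/\alpha_k)=o(\|e_k\|)$, it follows that $\liminf p(x_k)/\|e_k\|\ge0$. But $\Theta_k=T(x_k)$ for large $k$, so
$$p(x_k)/\|e_k\|=-2e^TH(x_k)e_k/\|e_k\|\le-2\lambda+o(1).$$
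This is a contradiction.

(b) Take $t$ from Lemma 1 at $(x_{k+1},\alpha_{k+1},\Theta_k)$. Each sample $j$ has an agent $l$ with weight at least $1/M$. Then $t_{lj}\le3M/2$, and $(l,j)\in B$ if $k$ is large. For any $(m,j)\in B$, part (a) gives
$$t_{mj}-t_{lj}=\alpha_{k+1}\big(c_{mj}(\Theta_k)-c_{lj}(\Theta_k)\big)=O(1).$$
So $x_{k+1,mj}\ge1/(2t_{mj})$ is bounded away from zero.

(c) After the run settles, each iteration has at most two SSD steps, each with $\|r\|\le0.65$. Assume that infinitely many steps occur, since otherwise $x_k$ is eventually constant. Every point visited has its coordinates in $B$ bounded away from zero and its other coordinates $O(1/\alpha_k)$.

By (a), the vectors $a_k=\alpha_{k+1}(c(\Theta_k)-c(\Theta^*))$ are bounded. If $x$ is $x_k$, $x_{k+1}$, or an accumulation point, then $\Theta_k$ and $\Theta^*$ are both within $O(1/\alpha_k)$ of $T(x)$. For these $x$, the identity in (1) gives
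$$a_k^Tx=O(1/\alpha_k). \tag{7}$$

Consider a step $x\to x^+$ in iteration $k$, with vectors $r$ and $t$. On $B$, the vector $t-a_k$ is bounded and depends only on the sample. Hence
$$\sum_{i\in B}(r_i-r_i^2)=\sum_{i\in B}t_i(x_i^+-x_i)=a_k^T(x^+-x)+O(1/\alpha_k).$$
For $s\ge-0.65$ one has $\log(1+s)\ge s-0.95s^2$, because $(s-\log(1+s))/s^2$ is decreasing and is below $0.95$ at $-0.65$. So $\ell(x)=\sum_{i\in B}\log x_i$ satisfies
$$\ell(x^+)-\ell(x)\ge0.05\sum_{i\in B}r_i^2+a_k^T(x^+-x)-O(1/\alpha_k).$$
Sum over all steps. Within iteration $k$, the middle terms add up to $a_k^T(x_{k+1}-x_k)=O(1/\alpha_k)$, which is summable. Since $\ell\le0$, it follows that $r_i\to0$ for $i\in B$.

Let $x'$ and $x''$ be accumulation points of $(x_k)$. Every late $x_k$ is the starting point of some SSD step, so along a sequence of steps $t_i\to1/x_i'$ for $i\in B$. By (7),
$$\sum_{i\in B}t_i(x_i''-x_i')=a_k^T(x''-x')\to0.$$
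Thus $\sum_{i\in B}(x_i''-x_i')/x_i'=0$. Exchanging $x'$ and $x''$ and adding gives $\sum_{i\in B}(x_i''-x_i')^2/(x_i'x_i'')=0$, so $x'=x''$. □

**Proof of Theorem 4:** Suppose that all ties are flat. Points of $\mathcal X^*$ differ only at tied pairs, so $\nabla_\Theta f(x,\Theta^*)$ is the same for all $x\in\mathcal X^*$. By Theorem 2, it is zero. Convexity gives $f(x,\Theta)\ge F(\Theta^*)$ for all $x\in\mathcal X^*$ and all $\Theta$. For $\Theta$ near $\Theta^*$, continuity gives $\mathcal X(\Theta)\subseteq\mathcal X^*$, and hence $F(\Theta)\ge F(\Theta^*)$. This proves local optimality.

To see that the run settles, put $q_k=c(\Theta_{k+1})-c(\Theta_k)$ and take $P$ and $X$ at $x_{k+1}$. Then
$$r(x_{k+1},\alpha_{k+1},\Theta_k)-r(x_{k+1},\alpha_{k+1},\Theta_{k+1})=\alpha_{k+1}PXq_k. \tag{8}$$
For each sample, subtract from its entries of $q_k$ the entry of one agent that is best at $\Theta^*$. This leaves (8) unchanged, since $PXA^T=0$. The entries outside $B$ are now $o(1)$, and $X$ multiplies them by $O(1/\alpha_k)$. The entries in $B$ vanish except at ties, where flatness and Theorem 3(a) make them $O(1/\alpha_k^2)$. So (8) tends to zero, and (2) gives (3) for large $k$.

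Conversely, let $(x,\Theta)$ be any local minimum. Then $x\in\mathcal X(\Theta)$. Nearby points $(x',\Theta)$ with $x'\in\mathcal X(\Theta)$ have the same value, so they too are local minima, and $\nabla_\Theta f(x',\Theta)=0$. This gradient is linear in $x'$, so it vanishes on all of $\mathcal X(\Theta)$. If agents $m$ and $l$ tie at sample $j$, it follows that $\nabla c_{mj}(\Theta)=\nabla c_{lj}(\Theta)$. These two costs depend on disjoint sets of variables, so both gradients are zero and the tie is flat. □

### A.3 Computational property proofs

**Proof of Theorem 5:** Let $k>K$, so that $\Theta_k=T(x_k)$ and $\Theta_{k+1}=T(x_{k+1})$. Put $h=x_{k+1}-x_k$, and take $q_k$, $P$, and $X$ as in (8). Add inequality (1) at $(x_k,\Theta_{k+1})$ to inequality (1) at $(x_{k+1},\Theta_k)$. Since $X^{-1}h$ lies in the null space of $AX$, the result is

$$2\lambda\|\Theta_{k+1}-\Theta_k\|^2\le-q_k^Th\le\|PXq_k\|\,\|X^{-1}h\|. \tag{9}$$

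By (8), (2), and (3), the first factor is at most $3/(4\alpha_{k+1})$.

For the second factor, write $x_{k+1,i}=x_{k,i}(1+r_i)(1+r_i')$, where $r$ and $r'$ belong to the two SSD steps and are zero for an omitted step. Then $\|r\|\le0.65$, $\|r'\|\le0.4225$, and
$$(X^{-1}h)_i=\frac{r_i}{(1+r_i)(1+r_i')}+\frac{r_i'}{1+r_i'},\qquad \|X^{-1}h\|\le\frac{0.65}{0.35\cdot0.5775}+\frac{0.4225}{0.5775}<4.$$

So (9) gives $\|\Theta_{k+1}-\Theta_k\|^2\le3/(2\lambda\alpha_{k+1})$. Summing the geometric series and using $\sqrt\beta-1\ge\nu/(2.05\sqrt n)$,
$$\|\Theta_k-\Theta^*\|\le\frac1{\sqrt\beta-1}\sqrt{\frac3{2\lambda\alpha_k}}\le\frac2\nu\sqrt{\frac{\Delta_k}\lambda}.$$

Let $\mu=\sum_{i\notin B}x_{k,i}$, and form $\hat x\in\mathcal X^*$ by moving each of these weights to a best agent for its sample. Then $\|x_k-\hat x\|\le2\mu$. By (3) and Lemma 1(a),
$$g\mu/N\le f(x_k,\Theta^*)-f(\hat x,\Theta^*)\le\Delta_k+2L\|\Theta_k-\Theta^*\|.$$
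This proves (4).

For the count, $\Delta_0<1/\epsilon$ gives $\Delta_k<\beta^{-k}/\epsilon$, and then $C\Delta_K>\epsilon$ gives $\beta^K<C/\epsilon^2$. When $\Delta_k\le1$, the two bounds in (4) sum to at most $12n\kappa^4\sqrt{\Delta_k}$. Consequently, once
$$\beta^k\ge(12n\kappa^4)^2/\epsilon^3,$$
one has $k>K$, and $(x_k,\Theta_k)$ is within $\epsilon$ of $\mathcal X^*\times\{\Theta^*\}$. By Theorem 4, this set consists of local minima. The count follows from $\ln\beta\ge\nu/(2\sqrt n)$. □

**Proof of Theorem 6:** Evaluating $c$ and solving the normal equations for $T$ take $O(nR^2+MR^3)$ operations. An SSD step takes $O(n)$ operations, because $AX^2A^T$ is diagonal.

It remains to implement the second case of step 2. For each sample $j$, put
$$b_m=\alpha_{k+1}\Big(c_{mj}(\Theta_k)-\min_lc_{lj}(\Theta_k)\Big),\qquad \sigma(\tau)=\sum_m\frac1{b_m+\tau}.$$
The function $\sigma$ is decreasing and equals one at some $\tau^*\in[1,M]$. Bisection finds $\tau\in[\tau^*,\tau^*+1/(5\sqrt n)]$ in $O(M\log n)$ operations, and then
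$$1\le1/\sigma(\tau)\le\tau/\tau^*\le1+1/(5\sqrt n).$$
Set $t_{mj}=b_m+\tau$ and $x_{mj}=1/(\sigma(\tau)t_{mj})$. The resulting $x$ is positive and feasible. By the minimality noted in the proof of Lemma 1, $\delta\le\|\mathbf 1-Xt\|\le\frac15$, so (2) holds. The cost over all samples is $O(n\log n)$. □
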